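# A Sharp Accuracy Threshold for Post-Prediction Inference in Gaussian Regression with Predicted Outcome and Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Post-prediction inference combines a small gold-standard sample with machine learning (ML) predictions on a large one. Adaptive methods are designed to be asymptotically no worse than using the gold-standard sample alone. We ask when they can promise to be strictly better. We study a least-squares coefficient when the gold-standard data are Gaussian and both the outcome and the covariates are predicted. Predictions have accuracy $r$ if every linear combination of the variables is predicted with $R^2\ge r$. The answer changes at $r^*=1/2+1/\pi\approx0.818$, whatever the dimension, covariance and effect size. There are calibrated predictions of accuracy $r^*$ with which no estimator improves on least squares in the local asymptotic minimax sense. Above $r^*$, clipping the predictions to a suitable disc before using them guarantees a variance reduction. This guarantee is optimal, including the leading constant, as $r\downarrow r^*$ and as $r\uparrow1$. The usual unclipped score guarantees no reduction at any $r<1$. For sign-symmetric data, we also find the threshold without Gaussianity, and we relate the version with many coefficients to the Lovász theta function.

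## 1 Introduction

Consider a study of how the expression of one gene depends on that of another in a tissue that is rarely biopsied. A few donors have both genes measured in that tissue. For many more, both can be imputed from blood. Before investing in the imputation, the investigator would like to know how good it must be to shorten the confidence interval.

The same question arises whenever ML supplies both sides of a regression. Prediction-powered inference (Angelopoulos et al., 2023a,b) uses gold-standard observations to remove the bias that predictions introduce. Post-prediction adaptive inference (PSPA; Miao et al., 2023) learns how much weight to give the predictions, and its Section 5.2 treats a predicted outcome together with predicted covariates.

The efficiency guarantee stated for PSPA is a weak inequality, so the variance reduction may be zero. Its authors remark that better predictions need not give better estimates, and they leave the size of the improvement for future study. For a mean the matter is simple, since any positive $R^2$ gives a positive gain. One might hope to strengthen the guarantee for regression in the same way.

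We determine how far this can be done for Gaussian gold-standard data, allowing arbitrary dependence between the data and the predictions. Accuracy means the smallest $R^2$ over linear combinations of the outcome and covariates. There are two regimes.

- **Accuracy at most $1/2+1/\pi$.** The predictions can be asymptotically worthless for a given coefficient. This holds for every estimator, even one with access to the inputs of the ML model and unlimited unlabeled data.
- **Accuracy above $1/2+1/\pi$.** All such predictions are useful, and a clipped version of PSPA obtains an explicit variance reduction from them.

The paper makes three contributions. (i) We identify the threshold and find the exact first-order behavior of the worst-case gain near the threshold and near perfect accuracy. (ii) We give an estimator that attains both asymptotics. Its validity does not require Gaussian data or accurate predictions. (iii) We extend the threshold to sign-symmetric distributions and to collections of coefficients.

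Section 2 sets up the problem and presents the basic example. Section 3 describes the estimator, and Section 4 gives the matching lower bounds. Section 5 contains the extensions. Section 6 evaluates the bounds numerically, Section 7 compares with PSPA, and Section 8 lists what remains open. Proofs are in the Appendix.

## 2 Problem Formulation

Let $D=(Y,X)$ with $Y\in\mathbb R$ and $X\in\mathbb R^d$. The target is one coordinate $\theta_j$ of the solution to
$$\mathbb E\{X(Y-X^{\rm T}\theta)\}=0 .$$
We observe $n$ labeled copies of $(D,Z)$ and $N$ unlabeled copies of an auxiliary variable $Z$. A fixed algorithm provides predictions $\widehat D=(\widehat f(Z),\widehat q(Z))$ of the outcome and covariates. We say that they have **accuracy $r$** if
$$\mathbb E\{(D-\widehat D)(D-\widehat D)^{\rm T}\}\preceq(1-r)\operatorname{Var}(D).\tag{1}$$
In particular, the outcome and each covariate are then predicted with $R^2\ge r$.

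Two standardized variables govern the estimation of $\theta_j$. With $\Sigma=\mathbb E(XX^{\rm T})$ and $\sigma^2=\mathbb E(Y-X^{\rm T}\theta)^2$, put
$$U=\frac{(\Sigma^{-1}X)_j}{\sqrt{(\Sigma^{-1})_{jj}}},\qquad V=\frac{Y-X^{\rm T}\theta}{\sigma},\qquad v=\sigma^2(\Sigma^{-1})_{jj}.$$
The classical least-squares estimator $\widehat\theta_{{\rm C},j}$ has influence function $\sqrt v\,UV$. Write $W=(U,V)=TD$ for a $2\times(d+1)$ matrix $T$, and let
$$\widehat W=(\widehat U,\widehat V)=T\widehat D,\qquad e=\mathbb E|W-\widehat W|^2 .$$
Suppose $D$ is centered Gaussian. Then $W\sim\mathcal N(0,I_2)$, independently of the other covariates $X_{-j}$, and the classical asymptotic variance is $v$. Accuracy $r$ implies $e\le2(1-r)$.

**Remark 1 (The notion of accuracy).** Our Gaussian examples satisfy the full condition (1). Our guarantees for $\theta_j$ use only $e\le 2(1-r)$. The Gaussian results for $\theta_j$ therefore hold under either definition. When $d=1$ and $\theta=0$, the quantity $1-e/2$ is the average of the two ordinary $R^2$ values.

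### 2.1 Example: accurate predictions with no gain

Let $X$ and $Y$ be independent standard normal variables, so that $W=(X,Y)$. Suppose the ML model detects whichever variable is more extreme and returns the mean for the other:
$$Z=\widehat W=\begin{cases}(U,0),&|U|\ge|V|,\\(0,V),&|U|<|V|.\end{cases}\tag{2}$$
Given $Z$, the missed variable is symmetric about zero. Hence $\widehat W=\mathbb E(W\mid Z)$, so the predictions are calibrated. Their squared error is $\mathbb E\min(U^2,V^2)=1-2/\pi$, shared equally by the two variables. Each thus has $R^2$ equal to
$$r^*=\frac12+\frac1\pi .$$

The same symmetry gives $\mathbb E(UV\mid Z)=0$. No function of $Z$ is correlated with the influence function, so no augmentation term can reduce the variance. We will show that this example cannot be made more accurate.

### 2.2 Related work

The efficiency bound for a given joint distribution goes back to Robins et al. (1994). Ji et al. (2025) and Lee and Kim (2026) study how to attain it with ML predictions. The closest work on predicted covariates is Kluger et al. (2025). Building on Chen and Chen (2000), they express the variance reduction through the correlation between true and imputed influence functions. For means, Chen et al. (2026) use the factor $1-R^2$ to plan sample sizes. These results evaluate the gain at a given distribution. We minimize it over all predictions of a given accuracy, and we know of no earlier threshold for that problem. The threshold of Mani et al. (2025) is different in kind: it comes from estimating the weight and vanishes as $n$ grows.

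Several ingredients come from other fields. Rule (2) is the max-scheduling rule of remote estimation (Vasconcelos and Mitra, 2020). Signals that reveal one quantity and conceal another are studied in privacy and information design (Rayo and Segal, 2010; Asoodeh et al., 2019; Strack and Yang, 2024). Radial clipping is familiar in robust covariance estimation (Raymaekers and Rousseeuw, 2019). The use of the theta function in Section 5.2 parallels its use in bounding squared expectations of quantum observables (Hastings and O'Donnell, 2022; de Gois et al., 2023).

## 3 Clipped PSPA for a guaranteed efficiency gain

### 3.1 The clipped estimator

The plug-in score that corresponds to $\theta_j$ is proportional to $\widehat U\widehat V$. We first project the predicted pair onto the disc of radius $t$ and then take the product. For $m\in\mathbb R^2$, define
$$g_t(m)=m_1m_2\min(1,t^2/|m|^2),\qquad \Gamma_t=\operatorname{Corr}^2\{UV,g_t(\widehat W)\}.$$
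Here $g_t(0)=0$, and a correlation with a constant is zero.

To choose the radius, let $H_0$ be the absolute value of a product of two independent standard normal variables, and put
$$b(s)=\exp(-s)-\mathbb E(H_0-s)_+ .$$
This function decreases strictly from $1-2/\pi$ to $0$ on $[0,\infty)$; see Appendix A.3.

> **Algorithm 1: Clipped PSPA for $\theta_j$.**
>
> 1. From the labeled data compute $\widehat\theta_{\rm C}$ and the sample versions $\widetilde T,\widetilde v$ of $T,v$. Let $p_i$ be the product of the two coordinates of $\widetilde TD_i$.
> 2. Let $\widetilde e$ be the labeled average of $|\widetilde T(D_i-\widehat D_i)|^2$. If $0<\widetilde e<1-2/\pi$, solve $b(\widetilde t^{\,2}/2)=\widetilde e$. Otherwise set $\widetilde t=1$. A fixed radius may be used instead.
> 3. Compute $G_i=g_{\widetilde t}(\widetilde T\widehat D_i)$ for all units. Using labeled sample moments, set
> $$\widetilde\omega=\frac{N}{n+N}\,\frac{\sqrt{\widetilde v}\;\widehat{\operatorname{Cov}}(p,G)}{\widehat{\operatorname{Var}}(G)}.$$
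> 4. Return
> $$\widehat\theta_j=\widehat\theta_{{\rm C},j}+\widetilde\omega\Big(\frac1N\sum_{i=n+1}^{n+N}G_i-\frac1n\sum_{i=1}^nG_i\Big),$$
> with estimated asymptotic variance $\widetilde v\,\widehat{\operatorname{Var}}(p)-(1+n/N)\,\widetilde\omega^2\,\widehat{\operatorname{Var}}(G)$.

We use three conditions. Validity needs only the first two.

- **(C1)** The two samples are independent and i.i.d. from one population, and $n/N\to\rho\in[0,\infty)$.
- **(C2)** $\mathbb E|D|^4<\infty$, $\mathbb E(DD^{\rm T})$ is nonsingular, and $\mathbb E|\widehat D|^2<\infty$.
- **(C3)** $D$ is centered Gaussian.

**Theorem 1.** Assume (C1) and (C2). Suppose $\widetilde t\to t\in(0,\infty)$ in probability and $\operatorname{Var}\{g_t(\widehat W)\}>0$. Then
$$\sqrt n(\widehat\theta_j-\theta_j)\xrightarrow{d}\mathcal N\Big(0,\;v\,\mathbb E(U^2V^2)\Big\{1-\frac{\Gamma_t}{1+\rho}\Big\}\Big),$$
and the variance estimate is consistent.

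See Appendix A.1 for the proof. The radius in Step 2 converges as required whenever $e\notin\{0,1-2/\pi\}$. We call $\Gamma_t$ the *gain*. It is the fraction of the classical variance removed when $N\gg n$.

### 3.2 Theoretical guarantees

The guarantee rests on a deterministic inequality, proved in Appendix A.2.

**Lemma 1.** For $w\in\mathbb R^2$, let $L(w)=|w|^2/2$ and $H(w)=|w_1^2-w_2^2|/2$. For all $m\in\mathbb R^2$ and $t>0$, with $s=t^2/2$,
$$\{w_1w_2-g_t(m)\}^2\le2s|w-m|^2+\{L(w)-s\}_+^2-\{H(w)-s\}_+^2 .\tag{3}$$

The prediction enters the right side only through its squared error. Taking expectations therefore bounds the gain for all predictions at once. Define
$$\gamma(r,s)=1-4s(1-r)-2\exp(-s)+\mathbb E(H_0-s)_+^2,\qquad\gamma(r)=\sup_{s\ge0}\gamma(r,s).$$

**Theorem 2.** Assume (C2), (C3) and $e\le2(1-r)$. Then $\Gamma_t\ge\gamma(r,t^2/2)$ for every $t>0$. If $r^*<r<1$, then $\gamma(r)>0$, and the supremum is attained at the unique $s$ with $b(s)=2(1-r)$.

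**Corollary 1.** Assume (C1)–(C3) and $r^*<r<1$. With the fixed radius solving $b(t^2/2)=2(1-r)$, Algorithm 1 has asymptotic variance at most
$$v\Big\{1-\frac{\gamma(r)}{1+\rho}\Big\}<v$$
for all predictions of accuracy $r$. If $e>0$, the same bound holds with the data-driven radius, which does not use $r$.

Both statements are proved in Appendix A.3.

## 4 Relationship with the Efficiency Bound

We now compare the guarantee with what any estimator can do. Under (C3), put
$$\Gamma(Z)=\operatorname{Var}\{\mathbb E(UV\mid Z)\}\in[0,1].$$
The next statement is the standard efficiency bound (Robins et al., 1994). Appendix A.4 verifies it in our setting.

**Proposition 1.** Assume (C1)–(C3), and let $P$ be the law of $(D,Z)$. For each $\eta>0$ there is a bounded mean-zero function $S$ such that, with $dP_h=(1+hS)\,dP$, every estimator sequence $\check\theta$ satisfies
$$\lim_{c\to\infty}\liminf_{n\to\infty}\sup_{|h|\le c/\sqrt n}n\,\mathbb E_h\{\check\theta-\theta_j(P_h)\}^2\ \ge\ v\Big\{1-\frac{\Gamma(Z)}{1+\rho}\Big\}-\eta .$$

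Consequently, no method can promise a gain at accuracy $r$ larger than
$$\Gamma^*(r)=\inf\{\Gamma(Z):\text{some prediction based on }Z\text{ has accuracy }r\}.$$
The law of $D$ is fixed in this infimum, and the conditional law of $Z$ is arbitrary.

**Theorem 3 (Sharp threshold).** Fix any nondegenerate centered Gaussian law for $D$ and any coordinate $j$.

(a) If $r\le r^*$, then $\Gamma^*(r)=0$. The infimum is attained by calibrated predictions that reproduce $X_{-j}$ exactly.

(b) If $r^*<r<1$, then $\Gamma^*(r)\ge\gamma(r)>0$.

(c) As $\Delta=r-r^*\downarrow0$,
$$\Gamma^*(r)\sim\gamma(r)\sim\frac{16\sqrt\pi}{3}\,\frac{\Delta^{3/2}}{\sqrt{\log(1/\Delta)}} .$$

(d) As $r\uparrow1$,
$$1-\Gamma^*(r)\sim1-\gamma(r)\sim4(1-r)\log\frac1{1-r}.$$

The proof is in Appendix A.5. Parts (c) and (d) show that, to first order at both ends of the range, no recalibration or weighting scheme has a better worst-case guarantee than clipping.

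**Remark 2 (Predicting only the outcome).** If $X$ is observed on all units, it is part of $Z$, and $\mathbb E(UV\mid Z)=U\,\mathbb E(V\mid Z)$. This is nonzero at every positive accuracy. A positive threshold thus requires that covariates be predicted too.

## 5 Extensions

### 5.1 Non-Gaussian data

Lemma 1 holds for any distribution. Call a random vector *sign-symmetric* if changing the sign of any coordinate preserves its law. For $W$, this allows heteroscedastic errors whose conditional law is symmetric and depends on $|U|$, when $U$ is symmetric.

**Proposition 2.** Assume (C2), and let $e^*=\mathbb E\min(U^2,V^2)$.

(a) If $e<e^*$, the radius $t=\sqrt{2(e^*-e)}$ gives $\Gamma_t\ge(e^*-e)^2/\mathbb E(U^2V^2)$.

(b) If $W$ is sign-symmetric, rule (2) has $e=e^*$ and $\mathbb E(UV\mid Z)=0$.

See Appendix A.6.

### 5.2 Many coefficients

Predictions may be worthless for several coefficients at once. In this subsection, let $W\in\mathbb R^p$ be sign-symmetric, with unit variances and finite fourth moments. Let the edges of a graph $\mathcal G$ list the associations of interest, where edge $ik$ has influence function $W_iW_k$. Call $Z$ *uninformative for $\mathcal G$* if $\mathbb E(W_iW_k\mid Z)=0$ on every edge.

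For weights $a_i\ge0$, the largest weighted accuracy of such a variable is
$$A(\mathcal G,a)=\sup\Big\{\sum_ia_i\operatorname{Var}\{\mathbb E(W_i\mid Z)\}:Z\text{ is uninformative for }\mathcal G\Big\}.$$

For $c\in[0,\infty)^p$, let $\alpha(\mathcal G,c)$ be the largest total weight of a vertex set containing no edge. The weighted theta function (Lovász, 1979) is
$$\vartheta(\mathcal G,c)=\max\sum_ic_i\langle x_0,x_i\rangle^2,$$
where the maximum is over unit vectors $x_0,\dots,x_p\in\mathbb R^{p+1}$ with $x_i\perp x_k$ on every edge. For perfect graphs, which include bipartite and complete graphs, $\vartheta(\mathcal G,c)=\alpha(\mathcal G,c)$ for all $c$ (Grötschel et al., 1986).

**Theorem 4.** Let $C=(a_iW_i^2)_{i\le p}$. For every graph,
$$\max\Big\{\mathbb E\,\alpha(\mathcal G,C),\ \frac4{\pi^2}\,\mathbb E\,\vartheta(\mathcal G,C)\Big\}\le A(\mathcal G,a)\le\mathbb E\,\vartheta(\mathcal G,C).$$
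In particular, $A(\mathcal G,a)=\mathbb E\,\alpha(\mathcal G,C)$ if $\mathcal G$ is perfect.

The proof is in Appendix A.7. The chi-squared variables in the following examples are independent.

**Example 1 (All coefficients of a linear regression).** Under (C3), take $W=(\xi,V)$ with $\xi=\Sigma^{-1/2}X$. All $d$ coefficients have zero gain exactly when $Z$ is uninformative for the star centered at $V$. Choose $\lambda>0$ so that
$$P(\chi^2_{d+2}>\lambda\chi^2_1)=P(\chi^2_d\le\lambda\chi^2_3)=:r_d .$$
By size-biasing, $\mathbb E\max(|\xi|^2,\lambda V^2)=(d+\lambda)r_d$. Theorem 4 with weights $(1,\dots,1,\lambda)$ then shows that accuracy above $r_d$ forces a positive gain for some coefficient.

Conversely, reveal $\xi$ when $|\xi|^2>\lambda V^2$ and reveal $V$ otherwise. This variable is uninformative, and its conditional mean has error matrix $(1-r_d)I$. So $r_d$ is the exact threshold. Here $r_1=r^*$. By the law of large numbers, $r_d\to r_\infty\approx0.74$, the common value of $P(\chi_1^2\le x)$ and $P(\chi^2_3>x)$ at their crossing point.

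**Example 2 (Logistic regression at the null).** Let $X$ be standard normal and $Y$ an independent fair binary outcome. The influence function of the slope is proportional to $X(2Y-1)$. Apply Theorem 4 to $W=(X,2Y-1)$ with weights $(1,x)$, where $x$ is the crossing point above. Since $\mathbb E\max(X^2,x)=(1+x)r_\infty$, accuracy above $r_\infty$ forces a positive gain. Revealing $X$ when $X^2>x$, and $Y$ otherwise, gives accuracy $r_\infty$ and zero gain.

## 6 Numerical Illustration

A simple family of predictions bounds $\Gamma^*$ from above at intermediate accuracies. Reveal $W$ when $\max(|U|,|V|)\le\kappa$, and use rule (2) otherwise. Let $\phi$ be the standard normal density and $F(\kappa)=P(|U|\le\kappa)$. Appendix A.5 shows that the accuracy and gain are
$$r_\kappa=\frac{1+F(\kappa)^2}2+\frac{\exp(-\kappa^2)}\pi,\qquad\Gamma(Z)=\{F(\kappa)-2\kappa\phi(\kappa)\}^2.\tag{4}$$

For comparison, take $Z=\sqrt r\,W+\sqrt{1-r}\,W'$ with $W'$ an independent copy of $W$. Its conditional mean has accuracy $r$ for $W$, and $\mathbb E(UV\mid Z)=rZ_1Z_2$. The gain under this Gaussian noise is therefore $r^2$.

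**Table 1. Bounds on the worst-case gain.** The entries evaluate formulas and involve no simulation. The lower bounds are $\gamma(r_\kappa,s)$ at $s=0,0.5,1,2,3$.

| $\kappa$ | Accuracy $r_\kappa$ | Guaranteed by clipping | Upper bound (4) | Gain under Gaussian noise |
|---|---|---|---|---|
| 0 | 0.818 | 0 | 0 | 0.670 |
| 1 | 0.850 | 0.030 | 0.040 | 0.723 |
| 1.5 | 0.909 | 0.202 | 0.229 | 0.826 |
| 2 | 0.961 | 0.518 | 0.546 | 0.924 |
| 2.5 | 0.988 | 0.792 | 0.810 | 0.977 |

The two bounds differ by less than 0.03 in each row. At accuracy $0.909$ with $N\gg n$, a calculation based on Gaussian noise suggests that predictions multiply the effective sample size by about 5.7. Other calibrated predictions of the same accuracy allow a factor of at most 1.3.

## 7 Comparison with PSPA

PSPA augments the classical estimating equations with the plug-in score $\widehat\psi=\widehat q(\widehat f-\widehat q^{\,\rm T}\theta)$. Tuning the weights on this score cannot replace clipping.

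**Proposition 3.** Fix a nondegenerate centered Gaussian law for $D$, a coordinate $j$, and $r<1$. There are predictions of accuracy $r$, with all moments finite, for which $\operatorname{Cov}(UV,\widehat\psi)=0$. Under (C1), no scalar, diagonal or matrix weighting of $\widehat\psi$ then gives $\theta_j$ an asymptotic variance below $v$.

The example in Appendix A.8 makes rare, large errors. On the same predictions, the gain of Algorithm 1 tends to one as $r\to1$. Clipping thus lowers the accuracy needed for a guaranteed gain from $1$ to $1/2+1/\pi$, and Theorem 3 shows that it cannot be lowered further.

## 8 Discussion

When both sides of a Gaussian regression are predicted, accuracy certifies an efficiency gain exactly when it exceeds $1/2+1/\pi$. This is a worst-case statement, and many less accurate predictions are useful. It suggests that study planning should rely on how well the influence function is predicted, which can be estimated from labeled data.

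We have not determined $\Gamma^*(r)$ exactly inside $(r^*,1)$, where it is bracketed by $\gamma(r)$ and (4). The constant $4/\pi^2$ for general graphs may be improvable. The results for estimators are asymptotic with $d$ fixed. Exact thresholds without sign symmetry, such as for logistic regression away from the null, remain open.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

Projection onto a disc is 1-Lipschitz, and $m_1m_2$ has gradient of norm $|m|$. Hence $g_t$ is $t$-Lipschitz. Also $|g_t-g_{t'}|\le|t^2-t'^2|/2$. So, near $(T,t)$, the function $g_{t'}(T'\widehat D)$ is Lipschitz in $(T',t')$, with constant a multiple of $1+|\widehat D|$.

By (C2), this class of functions is Donsker, and $(\widetilde T,\widetilde t)\to(T,t)$ in probability. We may therefore replace $(\widetilde T,\widetilde t)$ by $(T,t)$ in both centered empirical processes (van der Vaart, 1998, Example 19.7 and Lemma 19.24). The population means cancel between the two samples.

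The same Lipschitz bound, together with $|p_i-U_iV_i|\le o_p(1)|D_i|^2$, shows that the sample moments converge. With $g=g_t(\widehat W)$, this gives
$$\widetilde\omega\to\omega=\frac{\sqrt v\operatorname{Cov}(UV,g)}{(1+\rho)\operatorname{Var}(g)}.$$
Using the usual expansion of least squares,
$$\sqrt n(\widehat\theta_j-\theta_j)=\frac1{\sqrt n}\sum_{i\le n}\{\sqrt v\,U_iV_i-\omega(g_i-\mathbb Eg)\}+\frac{\omega\sqrt n}{N}\sum_{i>n}(g_i-\mathbb Eg)+o_p(1).$$
The two sums are independent. The central limit theorem gives the limiting variance $v\,\mathbb E(U^2V^2)-(1+\rho)\omega^2\operatorname{Var}(g)$. This equals the stated expression and is the limit of the variance estimate. ∎

### A.2 Proof of Lemma 1

Identify $\mathbb R^2$ with $\mathbb C$, and let $z$ be the projection of $m$ onto the disc of radius $t$. We first show that
$$|w^2-z^2|^2\le4t^2|w-m|^2+(|w|^2-t^2)_+^2.\tag{5}$$

*Case $|w|\le t$.* Here $|w+z|\le2t$ and $|w-z|\le|w-m|$, which gives (5).

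*Case $|w|>t\ge|m|$.* Here $z=m$. With $q=|w-m|^2$, the parallelogram law gives $|w+m|^2\le2|w|^2+2t^2-q$. Thus
$$|w^2-z^2|^2-4t^2q\le q(2|w|^2-2t^2-q)\le(|w|^2-t^2)^2 .$$

*Case $|w|>t$ and $|m|>t$.* Here $|z|=t$. If $\beta$ is the angle between $w$ and $m$, then
$$|w^2-z^2|^2=(|w|^2-t^2)^2+4t^2|w|^2\sin^2\beta,$$
and $|w||\sin\beta|\le|w-m|$. This proves (5).

The imaginary part of $(w^2-z^2)/2$ is $w_1w_2-g_t(m)$. Its real part has absolute value at least $\{H(w)-s\}_+$, because $|z^2|/2\le s$. Dividing (5) by four and subtracting the squared real part gives (3). ∎

### A.3 Proof of Theorem 2 and Corollary 1

Under (C3), $L=L(W)$ is standard exponential. Rotating $W$ by $45^\circ$ shows that $H=H(W)$ has the law of $H_0$, so $\mathbb EH=2/\pi$ and $\mathbb EH^2=1$. In particular,
$$\mathbb E\min(U^2,V^2)=\mathbb E(L-H)=1-2/\pi .$$
Since $UV$ has mean zero and variance one, Lemma 1 gives
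$$1-\Gamma_t\le\mathbb E\{UV-g_t(\widehat W)\}^2\le4s(1-r)+2\exp(-s)-\mathbb E(H-s)_+^2 .$$
This is the first claim.

Next, $b(s)=\mathbb E(L-s)_+-\mathbb E(H-s)_+$ and $H\le L$. Thus $b'(s)=-P(H\le s<L)<0$ for $s>0$, with $b(0)=2(1-r^*)$ and $b(\infty)=0$. Moreover,
$$\gamma(r,0)=0,\qquad \partial_s\gamma(r,s)=2\{b(s)-2(1-r)\}.$$
For $r^*<r<1$, the maximum is therefore positive and occurs at the stated point.

The fixed-radius part of Corollary 1 follows from Theorem 1, since $\Gamma_t>0$ implies $\operatorname{Var}(g)>0$. For the data-driven radius, $\widetilde e\to e\in(0,1-2/\pi)$ and $b^{-1}$ is continuous. So $\widetilde t$ converges to the optimal radius for $\bar r=1-e/2\ge r$. The gain is at least $\gamma(\bar r)\ge\gamma(r)$. ∎

### A.4 Proof of Proposition 1

Take $S=S_1+S_2$ with both terms bounded, $\mathbb E(S_1\mid Z)=0$, and $S_2$ a mean-zero function of $Z$. If $\rho=0$, take $S_2=0$, so that the law of the unlabeled data does not depend on $h$.

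At scale $n^{-1/2}$, the two-sample experiment is locally asymptotically normal with information
$$I=\mathbb ES_1^2+(1+1/\rho)\,\mathbb ES_2^2,$$
where the last term is omitted if $\rho=0$. Differentiating the normal equations shows that $\theta_j(P_h)$ has derivative $\dot\theta=\sqrt v\,\mathbb E(UVS)$ at zero. The local asymptotic minimax theorem bounds the limiting risk below by $\dot\theta^2/I$ (van der Vaart and Wellner, 1996, Theorem 3.11.5).

Let $c(Z)=\mathbb E(UV\mid Z)$. By truncating and recentering, we can let $S_1\to UV-c(Z)$ and $S_2\to\rho\,c(Z)/(1+\rho)$ in $L^2$. Then $I$ and $\mathbb E(UVS)$ both tend to $1-\Gamma(Z)/(1+\rho)$. The claim follows, and it is trivial if this limit is zero. ∎

### A.5 Proof of Theorem 3

**A reduction.** In each example we construct $Z$ jointly with $W$, independently of $X_{-j}$, and put $\widehat W=\mathbb E(W\mid Z)$. We then append $X_{-j}$ to $Z$. This changes neither $\widehat W$ nor $\Gamma(Z)$. The linear map $D\mapsto(W,X_{-j})$ is invertible, so $(\widehat W,X_{-j})$ defines $\widehat D=\mathbb E(D\mid Z)$.

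The law of $(W,\widehat W)$ will be invariant under the eight signed permutations of the two coordinates. The error matrix of $\widehat W$ is then a multiple of $I_2$, and (1) holds with $r=\mathbb E|\widehat W|^2/2$.

**Parts (a) and (b).** Rule (2) proves (a). Conditional expectation is the best predictor, so $\Gamma(Z)\ge\Gamma_t$ for every $t$. Theorem 2 then proves (b).

**Part (d).** Taking $s=\log\{1/(1-r)\}$ gives
$$1-\gamma(r)\le(1-r)\Big\{4\log\frac1{1-r}+2\Big\}.$$

For the converse, use the family in Section 6. Put $Q(x)=\mathbb E(U^2;|U|\le x)=F(x)-2x\phi(x)$. We have $\mathbb E(UV\mid Z)=UV\,1\{\max(|U|,|V|)\le\kappa\}$, so $\Gamma(Z)=Q(\kappa)^2$. Also
$$e=\int_\kappa^\infty4\phi(x)Q(x)\,dx=1-F(\kappa)^2-\frac2\pi\exp(-\kappa^2).$$
This proves (4), and shows that $r_\kappa$ increases continuously from $r^*$ to $1$. As $\kappa\to\infty$,
$$1-r_\kappa\sim2\phi(\kappa)/\kappa,\qquad1-\Gamma(Z)\sim4\kappa\phi(\kappa).$$
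The ratio of the second quantity to the first is asymptotic to $2\kappa^2\sim4\log\{1/(1-r_\kappa)\}$. With (b), this proves (d).

**Part (c), lower bound.** Use $2\exp(-s)\le2-2s+s^2$ and
$$\mathbb E(H_0-s)_+^2=1-4s/\pi+s^2-\mathbb E(s-H_0)_+^2$$
to obtain
$$\gamma(r,s)\ge4s\Delta-\mathbb E(s-H_0)_+^2 .$$
The density of $H_0$ is $(2/\pi)K_0(x)$, where $K_0$ is the modified Bessel function, and $K_0(x)\sim\log(1/x)$ at zero. Hence $\mathbb E(s-H_0)_+^2\sim\frac2{3\pi}s^3\log(1/s)$. Put
$$s_\Delta=2\sqrt{\pi\Delta/\log(1/\Delta)} .$$
Then $s_\Delta^2\log(1/s_\Delta)\sim2\pi\Delta$, so $\gamma(r)\ge\{8/3-o(1)\}s_\Delta\Delta$. This is the required lower bound.

**Part (c), upper bound.** We write part of the Gaussian law as a mixture of two-point distributions, which we call cells. The variable $Z$ will name the cell.

*Step 1: the cells.* Parametrize the sector $w_1>|w_2|$ by
$$w(h,\tau)=\sqrt{2h}\,(\cosh\tau,\sinh\tau),\qquad h>0,\ \tau\in\mathbb R.$$
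The Jacobian is one, and
$$H=h,\qquad L=h\cosh2\tau,\qquad w_1w_2=h\sinh2\tau .$$
The Gaussian density in these coordinates is $\exp(-L)/(2\pi)$.

Fix $0<h<s<1$, and define $a>0$ by $\cosh2a=s/h$. For $x>a$, the cell $(h,x)$ consists of the points $\tau=x$ and $\tau=-x-2a$. Their probabilities are proportional to $\sinh(x+3a)$ and $\sinh(x-a)$, respectively.

Put $y=x+a$. The points are then $-a\pm y$, with probabilities $\sinh(y\pm2a)/(2\sinh y\cosh2a)$. Expanding in exponentials gives
$$\mathbb E_{\rm cell}\exp(\pm\tau)=\exp(\pm a)\frac{\cosh y}{\cosh2a},\qquad \mathbb E_{\rm cell}\exp(\pm2\tau)=\frac{2\cosh^2y}{\cosh2a}-\exp(\mp2a).$$
Let $m$ be the mean of the cell. It follows that $|m|^2=2h\cosh^2y/\cosh2a$, that $\mathbb E_{\rm cell}L=|m|^2-s$, and that $\mathbb E_{\rm cell}(UV)=h\sinh2a$. Since $\max(U^2,V^2)=L+H$,
$$|m|^2-\mathbb E_{\rm cell}\max(U^2,V^2)=s-h,\qquad\{\mathbb E_{\rm cell}(UV)\}^2=s^2-h^2.\tag{6}$$
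These identities also hold for the images of a cell under signed permutations.

*Step 2: fitting the cells under the Gaussian density.* Keep $h$ fixed, write $L_x=h\cosh2x$, and define $x_1>a$ by $L_{x_1}=1$. Put
$$J(x)=\sinh(x-a)\sinh(x+a)=\frac{L_x-s}{2h},\qquad M(x)=J(x)\frac{\exp(-L_x)}{2\pi}.$$
The function $(L-s)\exp(-L)$ increases on $[s,1]$, so $M$ increases on $[a,x_1]$. For $x\le x_1$, define
$$B(x)=\sum_{k\ge0:\ x-2ka>a}(-1)^kM(x-2ka),$$
with an empty sum equal to zero. The terms decrease in absolute value, so $B\ge0$. Also $B(x)+B(x-2a)=M(x)$ on $(a,x_1]$.

For $a<x\le x_1-2a$, give the two points of cell $(h,x)$ the masses
$$\frac{B(x)}{J(x)}\,dh\,dx\qquad\text{and}\qquad\frac{B(x)}{J(x+2a)}\,dh\,dx .$$
These are in the ratio prescribed in Step 1. Do the same for all eight images of each cell.

Each sector receives two images, which are mirror reflections in $\tau$. For $a<x\le x_1-2a$, the total density placed at $\tau=\pm x$ is therefore
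$$\frac{B(x)+B(x-2a)}{J(x)}=\frac{\exp(-L_x)}{2\pi}.$$
For the remaining $x\in(a,x_1]$ the term $B(x)$ is absent, so the density is no larger than this. Elsewhere it is zero.

The Gaussian law minus the mixture of cells is thus a nonnegative measure, invariant under signed permutations. On the mixture, let $Z$ name the cell and its signed permutation. On the remainder, let $Z$ report that fact together with the vector (2).

*Step 3: accuracy and gain.* Let $\mu_s(h)\,dh$ be the total mass of the cells at level $h$. On the remainder, $|\widehat W|^2=\max(U^2,V^2)$ and $\mathbb E(UV\mid Z)=0$. Since $\mathbb E\max(U^2,V^2)=2r^*$, (6) shows that the accuracy $r_s$ and the gain satisfy
$$2(r_s-r^*)=\int_0^s(s-h)\mu_s(h)\,dh,\qquad\Gamma(Z)=\int_0^s(s^2-h^2)\mu_s(h)\,dh.\tag{7}$$

There are eight half-sectors, and $dx=dL/(2\sqrt{L^2-h^2})$. Hence
$$\mu_s(h)\le\frac2\pi\int_s^1\frac{dL}{\sqrt{L^2-s^2}}\le\frac2\pi\log\frac2s .$$
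Now fix $u\in(0,1)$ and take $h=us$. We have $L_{x+2a}\le\exp(4a)L_x\le4L_x/u^2$. So the cells exhaust the Gaussian density at this level on $s<L\le u^2/4$. For any fixed $\eta<u^2/4$ and all $s<\eta$,
$$\mu_s(us)\ge\frac2\pi\exp(-\eta)\log\frac\eta s .$$
Therefore $\mu_s(us)/\log(1/s)\to2/\pi$ as $s\to0$, with a uniform upper bound. Dominated convergence in (7) gives
$$r_s-r^*\sim\frac{s^2\log(1/s)}{2\pi},\qquad\Gamma(Z)\sim\frac{4s^3\log(1/s)}{3\pi}.$$

Finally, fix $\epsilon>0$ and take $s=(1+\epsilon)s_\Delta$. For small $\Delta$ we have $r_s\ge r^*+\Delta$, and $\Gamma(Z)\sim(1+\epsilon)^3(8/3)s_\Delta\Delta$. Letting $\epsilon\to0$ matches the lower bound. ∎

### A.6 Proof of Proposition 2

We have $L^2-H^2=U^2V^2$ and $L-H=\min(U^2,V^2)$. Hence
$$(L-s)_+^2-(H-s)_+^2\le(L-s)^2-(H-s)^2+s^2=U^2V^2-2s\min(U^2,V^2)+s^2 .$$
Lemma 1 with $s=e^*-e$ yields
$$\mathbb E\{UV-g_t(\widehat W)\}^2\le\mathbb E(U^2V^2)-(e^*-e)^2 .$$
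The normal equations give $\mathbb E(UV)=0$, so the left side is at least $(1-\Gamma_t)\,\mathbb E(U^2V^2)$. This proves (a). For (b), the coordinate omitted by (2) is conditionally symmetric, and its square is $\min(U^2,V^2)$. ∎

### A.7 Proof of Theorem 4

*Upper bound.* Condition on an uninformative $Z$. Put $m_i=\mathbb E(W_i\mid Z)$ and $q_i=\mathbb E(W_i^2\mid Z)$. In the conditional $L^2$ space, take $x_0=1$ and $x_i=W_i/\sqrt{q_i}$. If $q_i=0$, use a new unit vector orthogonal to all the others. These vectors are orthogonal on edges and span at most $p+1$ dimensions. Therefore
$$\sum_ia_im_i^2=\sum_ia_iq_i\langle x_0,x_i\rangle^2\le\vartheta\{\mathcal G,\mathbb E(C\mid Z)\}\le\mathbb E\{\vartheta(\mathcal G,C)\mid Z\}.$$
The last step is Jensen's inequality, since $\vartheta$ is a maximum of linear functions of the weights. Now take expectations.

*Lower bounds.* Write $W_i=|W_i|S_i$, where the signs are independent, uniform, and independent of the magnitudes. Reveal all magnitudes, together with the signs on a maximum-weight set containing no edge. Every edge has a hidden sign, so this variable is uninformative. Its weighted accuracy is $\mathbb E\,\alpha(\mathcal G,C)$.

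For the other bound, condition on the magnitudes and choose vectors attaining $\vartheta(\mathcal G,C)$. The feasible set is compact and the objective is continuous, so the choice can be made measurably. We use hyperplane rounding (Goemans and Williamson, 1995). For an independent standard Gaussian vector $\zeta$, let
$$\epsilon_i=\operatorname{sign}\langle\zeta,x_0\rangle\operatorname{sign}\langle\zeta,x_i\rangle .$$
The arcsine formula for Gaussian signs gives
$$\mathbb E\epsilon_i=\frac2\pi\arcsin\langle x_0,x_i\rangle,\qquad\mathbb E(\epsilon_i\epsilon_k)=\frac2\pi\arcsin\langle x_i,x_k\rangle .$$

Let $Z$ reveal the magnitudes and the products $S_i\epsilon_i$. Given the magnitudes, these products are uniform and independent of $(\epsilon_i)_i$. Hence $\mathbb E(W_iW_k\mid Z)=0$ on edges, and
$$\{\mathbb E(W_i\mid Z)\}^2\ge\frac4{\pi^2}W_i^2\langle x_0,x_i\rangle^2 .$$
Summing with weights $a_i$ and taking expectations completes the proof. ∎

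### A.8 Proof of Proposition 3

For $c>0$, let $E=\{UV>c\}$ and
$$K^2=\frac{\mathbb E(U^2V^2;E^c)}{\mathbb E(UV;E)}\le\frac1{cP(E)} .$$
Set $\widehat W=W$ on $E^c$ and $\widehat W=(K,-K)$ on $E$, and predict $X_{-j}$ exactly. Then $\mathbb E(UV\widehat U\widehat V)=0$. Also
$$e\le2\,\mathbb E(|W|^2;E)+4/c\to0\quad\text{as }c\to\infty,$$
so (1) holds for large $c$.

The score $\widehat\psi$ is a linear image of $(\widehat U\widehat V,\,X_{-j}\widehat V)$. The second block is uncorrelated with $UV$, because $X_{-j}$ is centered and independent of $(W,\widehat W)$. Hence $\operatorname{Cov}(UV,\widehat\psi)=0$.

To first order, any weighting adds to $\widehat\theta_{{\rm C},j}$ the difference between the unlabeled and labeled averages of $\beta^{\rm T}\widehat\psi$, for some vector $\beta$. The resulting asymptotic variance is $v+(1+\rho)\operatorname{Var}(\beta^{\rm T}\widehat\psi)\ge v$. ∎
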